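# Bounded Variability of Safety Metric Temporal Logic Is Ackermannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of Metric Temporal Logic (MTL) has *intrinsic bounded variability* if a single number bounds the events per time unit in all of its models. Furia and Spoletini studied how to recognize such formulas, in order to analyze them with algorithms that take the bound as a parameter. How large can that parameter be?

We answer the question for Safety MTL over infinite dense-time words in the pointwise semantics. With constants in binary, the largest finite variability of a formula of size $n$ is $A(2^{2^{\Theta(n)}})$, where $A$ is the Ackermann function. The lower bound comes from one satisfiable formula with a single varying time constant. The upper bound says that a formula with one model above the threshold has models of arbitrarily high variability. The construction also shows that Safety MTL satisfiability remains Ackermann-hard on formulas with intrinsic bounded variability. Over finite words, in contrast, no computable threshold exists, and recognizing intrinsic bounded variability in the pointwise semantics is $\Sigma^0_1$-complete.

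## 1 The Price of a Variability Bound

Knowing that a bill is finite is small comfort until one has seen it. MTL satisfiability over dense time becomes decidable when models may contain at most $v$ events every $V$ time units [FR08], at a cost that grows with $v$. Furia and Spoletini [FS14] observed that this restriction loses nothing if the formula already implies it. They studied the problem of recognizing such formulas, and proposed looking for the bound within a decidable fragment. Safety MTL (SMTL) is one of the fragments they consider. They set it aside because of the complexity of its decision problem.

One might hope that the bounds are hard to find but small when they exist. For example, a specification that separates consecutive events by more than one time unit has its bound written in plain view. There is also a structural reason for hope. In the pointwise semantics, a formula can require every event to be repeated one unit later, but it cannot require every event to be such a repetition. New events can therefore slip in at any moment, and the formula must cap their total using computations that are exposed to the same insertions.

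We show that the hope fails, and determine by how much. Let $\mathrm{var}(\phi)$ be the supremum of the number of events in a closed unit interval of a model of $\phi$.

**Theorem 1.** *Over infinite timed words in the pointwise semantics, with constants in binary, the largest finite value of $\mathrm{var}(\phi)$ among SMTL formulas of size at most $n$ is $A(2^{2^{\Theta(n)}})$.*

Section 4.1 proves the lower bound with a formula over ten propositions. All its models have exactly the same finite variability. Even when no time constant exceeds 2, this variability is greater than a tower of 129 twos. Section 4.2 proves the matching upper bound. Section 5 shows that no other way of exploiting intrinsic bounded variability lowers the complexity class of SMTL satisfiability. Section 6 shows that the upper bound needs both safety and infinite words. In doing so, it supplies the finite-word lower bound left open in [FS14, Section 7].

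### 1.1 Related Work

Ouaknine and Worrell proved SMTL satisfiability decidable in the pointwise semantics [OW06]. Bouyer et al. proved it non-elementary, using counters that check one another for insertion errors [BMOSW08]. The closest work is by Lazić, Ouaknine, and Worrell [LOW16], who proved it Ackermann-complete.

These results concern the existence of one model. Theorem 1 concerns a ceiling on all models of a satisfiable formula, at all times, and to our knowledge neither of its halves was known. Formulas that force *at least* a high variability are familiar [BMOW07]. The difficulty here is to force a finite ceiling as well.

Our lower bound shares the idea of self-checking counters with [BMOSW08]. In our construction, the number of counters and the hierarchy among them are themselves stored in the unreliable word.

Our upper bound builds on several existing ideas:

- encoding pending obligations as words [OW07];
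- reading several time units in parallel [BMOW07];
- describing subword-closed languages by products [ACBJ04];
- finding simple configurations at bounded distances along a run [BMOSW08];
- replacing Higman's lemma by a Hydra-style descent, which is how [LOW16] avoids the multiply recursive bounds of [SS11].

The last two works to use these ideas, [BMOSW08] and [LOW16], bound the runs of terminating systems. We need a statement about every infinite run (Lemma 9).

## 2 Timed Words and Fast-Growing Functions

A *timed word* is a sequence of *events* $(\sigma_0,t_0)(\sigma_1,t_1)\cdots$. Each $\sigma_i$ is a set of propositions, and the timestamps $t_i\in\mathbb R_{\ge0}$ strictly increase. Until Section 6, words are infinite and their timestamps diverge. We allow $\sigma_i=\emptyset$, which a dummy proposition can simulate. Translating all timestamps affects nothing below.

Let $\mathrm{var}(\omega)$ be the supremum of the number of events of $\omega$ in a closed interval of length 1. In the terminology of [FS14], $\omega$ has variability bounded by $v/1$ iff $\mathrm{var}(\omega)\le v$. Using windows of another length $V>0$ changes the least bound by a factor of at most $\lceil\max(V,1/V)\rceil$.

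Writing superscripts for iteration, define
$$F_0(x)=x+1,\qquad F_{h+1}(x)=F_h^{\,x+1}(x),\qquad A(x)=F_x(x).$$
The value $F_h(x)$ is nondecreasing in $h$ and $x$, and $F_2(x)\ge2^x$. The class ACKERMANN consists of the problems decidable in time $A(p(n))$ for some primitive recursive $p$. Hardness refers to primitive recursive many-one reductions [Sch16].

## 3 SMTL: Safety Metric Temporal Logic

**Syntax.** MTL formulas are built from propositions and $\top$ by Boolean connectives and $\mathsf U_J(\psi_1,\psi_2)$, where $J$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. We use
$$\mathsf R_J(\psi_1,\psi_2)=\neg\mathsf U_J(\neg\psi_1,\neg\psi_2),\qquad \Diamond_J\psi=\mathsf U_J(\top,\psi),\qquad \Box_J\psi=\mathsf R_J(\bot,\psi).$$
We omit $J=[0,\infty)$ and write $\oplus$ for exclusive or.

SMTL formulas are built from literals, $\top$, and $\bot$ by $\wedge$, $\vee$, arbitrary $\mathsf R_J$, and $\mathsf U_J$ with $J$ bounded. If all intervals in $\psi$ are bounded, then the negation normal form of $\psi\wedge\Box\psi$ is in SMTL.

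**Semantics.** We use the pointwise semantics throughout. The formula $\mathsf U_J(\psi_1,\psi_2)$ holds at position $i$ iff some position $j>i$ with $t_j-t_i\in J$ satisfies $\psi_2$, and all positions strictly between satisfy $\psi_1$. A *model* satisfies the formula at position 0.

Thus $\mathrm{var}(\phi)$ is the supremum of $\mathrm{var}(\omega)$ over the models of $\phi$, or 0 if there are none. Intrinsic bounded variability means $\mathrm{var}(\phi)<\infty$.

## 4 The Magnitude of Bounded Variability

We prove the following more precise statement.

**Theorem 2.** *Over infinite timed words in the pointwise semantics:*

1. *For each $C\ge2$ there is a satisfiable SMTL formula $\Phi_C$ all of whose models have the same finite variability, which exceeds $A(2^C-1)$. The formulas $\Phi_C$ differ only in the value of the time constant $C$.*
2. *There is an absolute constant $\theta$ with the following property. Let $\phi$ be an SMTL formula with $k$ symbols, counting each constant as one, whose finite interval endpoints are at most $C\ge1$. Then either $\mathrm{var}(\phi)=\infty$ or $\mathrm{var}(\phi)\le A(2^{\theta kC})$.*

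Theorem 1 follows, because $\Phi_C$ has size $O(\log C)$, while a formula of size $n$ has $k\le n$ and $C\le2^n$. Lemmas 3–6 prove part 1, and Lemmas 7–10 prove part 2.

### 4.1 Forcing Ackermannian Variability

Picture a timed word with $t_0=0$ as a table. An event at time $n+x$, with $n\in\mathbb N$ and $x\in[0,1)$, lies in *row* $n$ and *column* $x$.

Every column will have a height, spelled in binary down the column. The rows also carry a binary counter, which sends a signal of period $2^j$ to the $j$-th column. For each lower height, that column uses the signal to check that it has exactly $2^j$ children of that height. The signal depends only on the columns to its left, and this keeps the checks from being circular.

**The formula.** The propositions are $r,s,\rho,\kappa,\beta,e,g,b,c,m$. We abbreviate
$$\mathsf N\psi=\Diamond_{=1}\psi,\qquad \mathsf X\psi=\mathsf U_{(0,1]}(\bot,\psi),$$
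$$\mathit{hi}=r\vee g,\qquad \mathit{eq}=\neg r\wedge e,\qquad \mathit{tick}=s\wedge\rho\wedge\kappa,$$
$$\mathsf{First}(\psi)=\mathsf U_{(0,1]}(\neg \mathit{hi}\wedge\neg \mathit{eq},\ \mathit{eq}\wedge\psi),\qquad \mathsf{Some}(\psi)=\mathsf U_{(0,1]}(\neg \mathit{hi},\ \mathit{eq}\wedge\psi).$$
Unary operators bind most tightly, and $\Rightarrow$ and $\Leftrightarrow$ least tightly. Let $\Phi_C$ be the negation normal form of $r\wedge s\wedge\Psi\wedge\Box\Psi$, where $\Psi$ is the conjunction of:

$$
\begin{array}{rl}
(1)& \mathsf N\top\wedge(r\Rightarrow \mathsf Nr\wedge\Box_{(0,1)}\neg r)\\
(2)& \mathsf X\neg r\Rightarrow(s\Leftrightarrow\mathsf Xs)\wedge(\rho\Leftrightarrow\mathsf X\rho)\\
(3)& r\wedge s\Rightarrow\Diamond_{=C}s\wedge\Box_{[1,C)}\neg s\\
(4)& \big(\kappa\Leftrightarrow\mathsf N(s\vee(\rho\wedge\kappa))\big)\wedge\big(\Diamond_{=C}\rho\Leftrightarrow\rho\oplus\kappa\big)\\
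(5)& \beta\Leftrightarrow\Diamond_{=C}\beta\\
(6)& e\Leftrightarrow(\beta\Leftrightarrow\rho)\wedge\mathsf N(s\vee e)\\
(7)& g\Leftrightarrow(\beta\wedge\neg\rho)\vee\big((\beta\Leftrightarrow\rho)\wedge\mathsf N(\neg s\wedge g)\big)\\
(8)& (r\Rightarrow c)\wedge\big(\mathsf X\neg r\Rightarrow(\mathsf Xc\Leftrightarrow c\wedge b)\big)\wedge\big(\mathsf Nb\Leftrightarrow b\oplus(c\wedge \mathit{tick})\big)\\
(9)& s\wedge \mathit{hi}\Rightarrow\mathsf{Some}(m)\wedge(c\Leftrightarrow\mathsf{First}(m))\\
(10)& s\wedge \mathit{eq}\wedge m\Rightarrow\neg\mathsf{Some}(m)\\
(11)& s\wedge \mathit{eq}\wedge\mathsf{First}(\top)\Rightarrow(m\Leftrightarrow\mathsf{First}(\mathsf Nm))\\
(12)& \neg(s\wedge \mathit{eq})\Rightarrow(m\Leftrightarrow\mathsf Nm).
\end{array}
$$

All intervals in $\Psi$ are bounded, so $\Phi_C$ is in SMTL. Put $K=2^C$ and fix an arbitrary model.

**Rows and blocks.** By (1), $r$ holds exactly at the integers, and a column present in one row is present in all later rows. Let $S\subseteq[0,1)$ be the set of columns that ever appear. Each row is finite, but we do not yet know that $S$ is.

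By (2) and (3), $s$ and $\rho$ are constant along each row, and $s$ holds exactly in the rows divisible by $C$. These rows begin *blocks* of $C$ rows. In each block, $\rho$ spells a number below $K$, most significant bit first, which we call the *register*.

By (4), $\kappa$ holds iff $\rho$ holds in all later rows of the block. Hence the register increases by 1 modulo $K$ from each block to the next. An *$h$-row* is the first row of a block with register $h$. The $h$-rows recur every $CK$ rows, and $\mathit{tick}$ holds exactly in the $(K-1)$-rows.

**Heights.** For $x\in S\setminus\{0\}$, the *height* $H(x)<K$ is the number spelled by $\beta$ in column $x$ in a block throughout which $x$ is present. By (5), the choice of block is irrelevant. Put $H(0)=K$.

Formulas (6) and (7) compare the remaining bits of $\beta$ and $\rho$ in the current block. So, at *every* event of an $h$-row, in column $x$,
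$$\mathit{hi}\text{ holds iff }H(x)>h,\qquad \mathit{eq}\text{ holds iff }H(x)=h.$$
This includes newly inserted columns, since the comparison looks only at the future.

**Children and marks.** Fix $h<K$ and let $n_0<n_1<\cdots$ be the $h$-rows. Consider a column $p$ of row $n_i$ with $H(p)>h$. Its *$h$-children* in that row are the columns of height $h$ that follow it before the next column of height greater than $h$, or before the row ends.

The operators $\mathsf{First}$ and $\mathsf{Some}$ never leave a row, because $r$ implies $\mathit{hi}\wedge\neg\mathit{eq}$. Call an event *marked* if it satisfies $m$. By (12), the mark of a column of height $h$ changes only on leaving an $h$-row. Thus (9)–(11) say:

- **(M1)** Exactly one $h$-child of $p$ is marked in row $n_i$.
- **(M2)** The first $h$-child of $p$ is marked in row $n_i$ iff $c$ holds at $p$ in that row.
- **(M3)** If $y<y'$ are consecutive $h$-children of $p$ in row $n_i$, then $y$ is marked in row $n_i$ iff $y'$ is marked in row $n_{i+1}$.

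**The counter.** Call $p\in S$ *settled* if $S\cap[0,p)$ is finite. Its *index* $j$ is the size of this set. From some row on, $p$ and all $j$ earlier columns are present.

By (8), the values of $b$ in these $j$ columns then form a binary number, least significant bit first. It increases by 1 modulo $2^j$ after each tick row and is otherwise unchanged. Moreover, $c$ holds at $p$ iff all $j$ bits are 1. Each interval $[n_i,n_{i+1})$ contains exactly one tick row, which gives:

- **(M4)** If $p$ is settled with index $j$, there is $i_0$ such that, for all large $i$, $c$ holds at $p$ in row $n_i$ iff $i\equiv i_0\pmod{2^j}$.

The next lemma shows that a settled column limits its children even while insertions continue.

**Lemma 3.** *Let $p$ be settled with index $j$, let $h<H(p)$, and let $p<z\le1$. If no column in $S\cap(p,z)$ has height greater than $h$, then at most $2^j$ of these columns have height $h$.*

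*Proof.* Let $Y$ be the set of columns of height $h$ in $S\cap(p,z)$, and put $d=2^j$. In every $h$-row containing $p$, the members of $Y$ that are present form an initial segment of the $h$-children of $p$.

Suppose that $Y$ contains $y_0<\dots<y_d$. By (M4), choose $i$ such that these columns and $p$ are present in row $n_i$, and $c$ holds at $p$ in rows $n_i$ and $n_{i+d}$. Let $\mu_k$ be the marked $h$-child of $p$ in row $n_{i+k}$.

By (M2), $\mu_0\le y_0$. Suppose that $k<d$ and $\mu_k\le y_k$. In row $n_{i+k}$, the child $\mu_k$ is then followed by a next child $y'\le y_{k+1}$. Since $y'\in Y$, it is still a child of $p$ in row $n_{i+k+1}$. By (M3) and (M1), $\mu_{k+1}=y'$.

Hence $\mu_0<\dots<\mu_d$ all belong to $Y$. In row $n_{i+d}$, the unique marked child $\mu_d$ is therefore not the first child. This contradicts (M2). ∎

**Lemma 4.** *The set $S$ is finite.*

*Proof.* Otherwise, let $z$ be the least accumulation point of $S$ in $[0,1]$. If $S\cap[0,z)$ is infinite, put $U_\varepsilon=(z-\varepsilon,z)$. If it is finite, put $U_\varepsilon=(z,z+\varepsilon)$. In both cases, for all small $\varepsilon>0$, we have $U_\varepsilon\subseteq(0,1)$, the set $S\cap U_\varepsilon$ is infinite, and the set $S\cap[0,\inf U_\varepsilon]$ is finite.

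There are finitely many heights, so there is a greatest height $h<K$ that occurs in every $U_\varepsilon$. It occurs infinitely often in each. Fix $\varepsilon$ so that no greater height occurs in $U_\varepsilon$.

Let $p$ be the last column in $S\cap[0,\inf U_\varepsilon]$ of height greater than $h$. It exists because $H(0)=K$, and it is settled. The interval $(p,\sup U_\varepsilon)$ contains infinitely many columns of height $h$ and none of greater height. This contradicts Lemma 3. ∎

To count the columns, define
$$G_0(j)=j+1,\qquad G_{h+1}(j)=G_h^{\,2^j+1}(j),\qquad Z=G_K(0).$$
Induction on $h$ gives $G_h\ge F_h$ and $G_h(0)\ge h+1$. Therefore
$$Z=G_{K-1}(G_{K-1}(0))\ge F_{K-1}(K)>A(K-1).$$
For $C=2$ we have $Z>G_3(0)=G_2(7)=G_1^{129}(7)$. Since $G_1(j)>2^j$, this gives the tower mentioned in Section 1.

**Lemma 5.** *Every model of $\Phi_C$ has exactly $Z$ columns and variability $Z+1$.*

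*Proof.* By Lemma 4, all columns are settled and all late rows contain all of $S$. Let $p$ have index $j$, let $h<H(p)$, and let $y_0<\dots<y_{d-1}$ be the $h$-children of $p$ in late $h$-rows. By (M2)–(M4), for large $i$, the child $y_k$ is marked in row $n_i$ iff $i\equiv i_0+k\pmod{2^j}$. By (M1), the numbers $0,\dots,d-1$ meet each residue class exactly once. Hence $d=2^j$.

Identify columns with their indices, and append a sentinel of index $|S|$ and height $K$. We claim that, if $j<|S|$ has height at least $h$, then the next index of height at least $h$ is $G_h(j)$.

The claim is clear for $h=0$. If $j$ has height at least $h+1$, the following indices of height at least $h$ are its $2^j$ $h$-children, and then an index of height at least $h+1$. By induction, this last index is $G_h^{2^j+1}(j)$.

Taking $j=0$ and $h=K$ gives $|S|=Z$. A closed unit interval meets one column at most twice and every other column at most once. A late interval $[n,n+1]$ attains $Z+1$ events. ∎

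**Lemma 6.** *$\Phi_C$ is satisfiable.*

*Proof.* Define words of heights by $T_0(j)=\epsilon$ and
$$T_{h+1}(j)=T_h(j)\cdot\prod_{k=1}^{2^j}\Big(h\cdot T_h\big(G_h^k(j)\big)\Big),$$
where products denote concatenation. By induction, $T_h(j)$ has length $G_h(j)-j-1$ and all its letters are below $h$.

Index the word $K\cdot T_K(0)$ from 0. It has length $Z$. A letter $H$ at index $j$ is followed by $T_H(j)$, and then by a letter at least $H$ or by the end of the word. So it has exactly $2^j$ $h$-children for each $h<H$.

Put events in the columns $0,1/Z,\dots,(Z-1)/Z$ of every row. Let $\beta$ spell these heights in the nonzero columns and be false in column 0. Start the register at 0, and make $b$ true throughout row 0. Assign the remaining values of all propositions except $m$ as (1)–(8) prescribe. Exactly $i$ tick rows precede the $h$-row $n_i$. Thus $c$ holds at index $j$ in row $n_i$ iff $i\equiv0\pmod{2^j}$.

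Each nonzero column, say of height $h$, is the $k$-th $h$-child of a unique index $j$, with $0\le k<2^j$. Mark it in the rows of $(n_{i-1},n_i]$ iff $i\equiv k\pmod{2^j}$, where $n_{-1}=-1$. Leave column 0 unmarked. This satisfies (12) and (M1)–(M3), and hence (9)–(11). ∎

### 4.2 Limiting Finite Variability

The plan is to show that every model regularly visits a set of configurations that has a bounded description and from which time can continue forever. A row that is too crowded can then be pumped without losing that guarantee.

Fix $\phi$, $k$, and $C$ as in part 2 of Theorem 2, and put $D=C+1$. Shortening every gap between consecutive events to at most $D$ preserves truth values, divergence, and variability. Hence $\mathrm{var}(\phi)=\mathrm{var}(\phi')$, where
$$\phi'=\phi\wedge\Diamond_{\le D}\top\wedge\Box\Diamond_{\le D}\top.$$
No finite word satisfies $\phi'$.

**Configurations.** Let $\chi_0=\mathsf U_{(0,2)}(\bot,\phi')$. Let $O$ be the set of pairs $(\chi,a)$, where $\chi$ is a $\mathsf U$- or $\mathsf R$-subformula of $\chi_0$ and $1\le a\le D+1$.

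A *configuration* is a map $\gamma:(0,1)\to2^O$ that is nonempty at finitely many columns. A *row* $\eta$ assigns sets of propositions to finitely many columns in $(0,1)$, its events. At the start of row $n$, the pair $(\chi,a)\in\gamma(x)$ stands for an unresolved promise that $\chi$ held at time $n-a+x$. The age $D+1$ also stands for all greater ages.

**Steps.** A *labelling* of $\eta$ gives each event a set of subformulas of $\chi_0$. We require that $\bot$ never occurs, that literals in a label are true at the event, that a conjunction comes with both conjuncts, and that a disjunction comes with at least one disjunct.

A pair $(\chi,a)$ is *pending at $x$* if it belongs to $\gamma(x)$, or if $a=0$ and the temporal formula $\chi$ labels an event at $x$. For such a pair, an event $y$ of $\eta$ is *visible* if $a+y-x>0$. It is *in range* if, in addition, $a+y-x$ belongs to the interval of $\chi$.

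We write $\gamma\xrightarrow{\eta}\gamma'$ if some labelling meets the following conditions for every pending pair.

- **If $\chi=\mathsf U_J(\psi_1,\psi_2)$,** one of two alternatives holds. Either some event in range has label $\psi_2$ and all visible events before it have label $\psi_1$; or all visible events have label $\psi_1$, $a\le D$, and $(\chi,a+1)\in\gamma'(x)$.
- **If $\chi=\mathsf R_J(\psi_1,\psi_2)$,** every event in range has label $\psi_2$ or is preceded by a visible event with label $\psi_1$. Moreover, if no visible event has label $\psi_1$, then $(\chi,\min(a+1,D+1))\in\gamma'(x)$.

The initial configuration $\gamma_0$ contains only $(\chi_0,1)$, at column $1/2$. Every model can be translated so that $t_0\in(0,1)$ and no timestamp is an integer. We consider models in this form.

**Lemma 7.**

1. *The rows of every such model of $\phi'$ label an infinite run from $\gamma_0$. Conversely, the rows of every infinite run from $\gamma_0$ form a model of $\phi'$.*
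2. *A step remains valid if pairs are removed from its source configuration.*
3. *There is a nondeterministic finite automaton (NFA) with $q$ states, where $q$ is bounded by a fixed elementary function of $kC$, that recognizes steps in the following sense. For any columns $x_1<\dots<x_l$ including all those used by $\gamma,\eta,\gamma'$, it accepts the word of triples $(\gamma(x_i),\eta(x_i),\gamma'(x_i))$ iff $\gamma\xrightarrow{\eta}\gamma'$. Here a blank symbol denotes the absence of an event.*

*Proof.* For part 1, note that capping ages is harmless. At age $D+1$, both the computed distance and the true distance exceed every finite endpoint.

Given a model, label each event with the subformulas true there, and carry over just the unresolved promises. A true until promise has a witness within distance $D$, so it is never postponed at age $D+1$.

Conversely, take an infinite run. An until promise cannot be postponed forever, so it eventually meets its first alternative. A release promise is checked in every row until it is released. By induction on subformulas, every label is therefore true in the resulting word, whether that word is finite or infinite. The promise $\chi_0$ provides a first event, which satisfies $\phi'$. So the word is infinite, and it diverges because rows are finite.

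Part 2 holds with the same labelling.

For part 3, the number $a+y-x$ lies in $(a-1,a)$, $\{a\}$, or $(a,a+1)$ according as $y<x$, $y=x$, or $y>x$. Visibility and being in range thus depend only on the pending pair and the order of the columns. The definition of a step is then a monadic second-order sentence about the word of triples, and it ignores unused columns. The sentence has elementary size and a fixed number of quantifier alternations. The standard translation to automata gives the bound. ∎

Let $\Sigma=2^O\setminus\{\emptyset\}$ and $\sigma=|\Sigma|$. Write $[\gamma]\in\Sigma^*$ for the nonempty values of $\gamma$ in column order. For $L\subseteq\Sigma^*$ and $d\ge1$, let $\mathrm{Pre}^d(L)$ be the set of words $[\gamma]$ such that $\gamma$ has a $d$-step run to a configuration whose word is in $L$.

Steps are invariant under increasing bijections of $(0,1)$, so the existence of such a run depends only on $[\gamma]$. By Lemma 7(2), $\mathrm{Pre}^d(L)$ is closed under taking scattered subwords.

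Suppose that $L$ has an NFA with $t$ states. Running it alongside $d$ copies of the automaton of Lemma 7(3) gives:

> $(*)$ The $d$-step runs ending in $L$, listed column by column, are recognized by an NFA with $q^dt$ states. By projection, so is $\mathrm{Pre}^d(L)$.

**Products.** An *atom* is either $\{a,\epsilon\}$ with $a\in\Sigma$, of weight 0, or $\Gamma^*$ with $\emptyset\ne\Gamma\subseteq\Sigma$, of weight $|\Gamma|$. A *product* is a finite sequence of atoms, denoting their concatenation. A product of length $\ell$ has an NFA with $\ell+1$ states.

The *rank* of a product is the vector in $\mathbb N^{\sigma+1}$ that counts its atoms of weights $\sigma,\dots,0$. Ranks are ordered lexicographically.

A product $P$ is *recurrent* if $P\subseteq\mathrm{Pre}^d(P)$ for some $d\ge1$. Every configuration whose word lies in a recurrent product has an infinite run.

**Lemma 8.** *Let $P$ be a product of length $\ell$, let $L$ be a subword-closed language with a $t$-state NFA, and let $w\in P\cap L$. Then either $P\subseteq L$, or $w$ belongs to a product of smaller rank and of length at most $\ell+2t$.*

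*Proof.* Write $P=E_1\cdots E_\ell$ and $w=w_1\cdots w_\ell$ with $w_i\in E_i$. Split an accepting path on $w$ into the corresponding paths $\pi_1,\dots,\pi_\ell$. If some $E_i=\{a,\epsilon\}$ has $w_i=\epsilon$, delete that atom and we are done.

For $E_i=\Gamma^*$, consider the graph of transitions used by $\pi_i$. The path traverses its strongly connected components in order, and there are $u\le t$ of them. Hence
$$w_i\in\Gamma_1^*\{a_1,\epsilon\}\Gamma_2^*\cdots\{a_{u-1},\epsilon\}\Gamma_u^*,$$
where $\Gamma_j\subseteq\Gamma$ is the set of letters inside the $j$-th component, and factors with $\Gamma_j=\emptyset$ are omitted. If every $\Gamma_j$ differs from $\Gamma$, substitute this product for $E_i$. The rank decreases and we are done.

In the remaining case, each atom $\{a,\epsilon\}$ has $w_i=a$. Also, for each atom $\Gamma^*$, the path $\pi_i$ meets a closed walk that reads every letter of $\Gamma$. By repeating these walks, we obtain an accepted word containing any prescribed word of $P$ as a subword. Thus $P\subseteq L$. ∎

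Put $x_0=\max(q,\,2^\sigma+\sigma)$, which is at least 3, and $W=F_{\sigma+4}(x_0)$.

**Lemma 9.** *Among any $W$ consecutive configurations of a run, there is one whose word belongs to a recurrent product of length at most $W$.*

*Proof.* Let $x_{l+1}=F_3(x_l)$. Say that a configuration has *level $l$* if there are products $P_0,\dots,P_l$ of strictly decreasing ranks, with each $P_j$ of length at most $x_j$, such that its word lies in $P_l$.

We prove by induction on $l$ that any $x_l$ consecutive configurations include one that has level $l$ or whose word lies in a recurrent product of length at most $x_l$. For $l=0$, take $P_0=\Sigma^*$.

For the inductive step, put $x=x_l$ and $B=(x^x+1)x$. There are fewer than $x$ atoms, so at most $x^x$ products have length at most $x$. Since $x\ge3$, we have $B+2\le2^{2^x}$, and therefore
$$B\le x^{B+2}\le F_2^4(x)\le x_{l+1}.$$

Split the first $B$ of the given $x_{l+1}$ configurations into $x^x+1$ groups of $x$ consecutive ones. If the induction hypothesis gives a recurrent product in some group, we are done. Otherwise, two groups contain configurations $\gamma_i$ and $\gamma_{i+d}$ of level $l$ with the same last product $P$, where $1\le d<B$.

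Then $[\gamma_i]\in P\cap\mathrm{Pre}^d(P)$. By $(*)$, the language $\mathrm{Pre}^d(P)$ has an NFA with at most $x^B(x+1)$ states. By Lemma 8, either $P$ is recurrent, or $[\gamma_i]$ lies in a product of smaller rank whose length is at most
$$x+2x^B(x+1)\le x^{B+2}\le x_{l+1}.$$
In the second case $\gamma_i$ has level $l+1$. This completes the induction.

It remains to bound the levels, by a standard calculation (compare [Sch14]). Let $z_0>\dots>z_{L-1}$ decrease lexicographically in $\mathbb N^h$, with every entry of $z_j$ at most $F_3^j(x)$. We claim that
$$F_3^L(x)\le F_{h+3}(x).$$
For $h=0$ this holds because $L\le1$. In dimension $h+1$, the first coordinate divides the sequence into at most $x+1$ segments on which it is constant. Apply the induction hypothesis to each segment in turn, using the parameter $F_3^j(x)$ for a segment starting at $j$. This gives $F_3^L(x)\le F_{h+3}^{x+1}(x)=F_{h+4}(x)$.

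Let $L$ be the greatest length of such a sequence for $h=\sigma+1$ and $x=x_0$. Then $x_L\le W$. No configuration has level $L$, since that requires $L+1$ ranks. The statement proved by induction, for $l=L$, now gives the lemma. ∎

**Lemma 10.** *If a model of $\phi'$ has a row with more than $q^W(W+1)$ events, then $\mathrm{var}(\phi')=\infty$.*

*Proof.* Let $\gamma_0\xrightarrow{\eta_0}\gamma_1\xrightarrow{\eta_1}\cdots$ be a run for the model, and let $\eta_n$ be the row in question. By Lemma 9, there are $1\le d\le W$ and a recurrent product $P$ of length at most $W$ with $[\gamma_{n+d}]\in P$.

List the run from $\gamma_n$ to $\gamma_{n+d}$ column by column. The automaton of $(*)$ accepts this listing and has at most $q^W(W+1)$ states. On an accepting path, it is therefore in the same state after two different events of $\eta_n$. The factor between these two points contains an event of $\eta_n$.

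Insert $j$ further copies of the factor immediately after it, at fresh columns, leaving all old columns in place. The automaton accepts the result. It therefore describes a $d$-step run from some $\gamma'_n$ to a configuration whose word is in $P$, and the first row of this run has at least $j$ events.

At every column, $\gamma_n(x)\subseteq\gamma'_n(x)$. By Lemma 7(2), the new run can start from $\gamma_n$ instead. Prefix it with the first $n$ original steps, and extend it forever using the recurrence of $P$. By Lemma 7(1), we obtain a model with at least $j$ events in one row, for arbitrary $j$. ∎

A closed unit interval meets at most two rows. So, if $\mathrm{var}(\phi)$ is finite, then
$$\mathrm{var}(\phi)\le2q^W(W+1)\le F_3(W).$$
We have $\sigma=2^{O(kC)}$, and $x_0$ is bounded by a fixed elementary function of $kC$. For a sufficiently large absolute constant $\theta$, the number $y=2^{\theta kC}$ therefore satisfies $y\ge\sigma+5$ and $F_3(y)\ge x_0$. Consequently,
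$$\mathrm{var}(\phi)\le F_3\big(F_{\sigma+4}(F_3(y))\big)\le F_{y-1}^3(y)\le A(y).$$
This completes the proof of Theorem 2.

## 5 Satisfiability with Intrinsic Bounded Variability

Theorem 2 limits algorithms whose cost depends on the variability bound. The same construction limits all other algorithms too. It shows that the hardness result of [LOW16] already holds for formulas with intrinsic bounded variability.

**Corollary 11.** *Over infinite timed words in the pointwise semantics, SMTL satisfiability is ACKERMANN-hard under the promise that $\mathrm{var}(\phi)<\infty$.*

*Proof.* Let a deterministic machine $M$ with one semi-infinite tape decide a language in time $A(p(|w|))$, with $p$ primitive recursive. Let its halting configurations repeat forever. Given $w$, choose $C\ge2$ with $2^C>p(|w|)+|w|+2$. The computation on $w$ then fits in $Z$ cells and takes fewer than $Z$ steps.

Call a tick row a *restart row* if all its events satisfy $b$. A fresh proposition, constant along each row, can record this: at the event satisfying $r$, equate it with $\mathit{tick}\wedge b\wedge\mathsf U_{(0,1]}(b,r)$. Conjoin the following requirements to $\Phi_C$.

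- Each event carries one tape symbol, possibly paired with a state of $M$. The rejecting state never occurs.
- The row after a restart row spells the initial configuration on $w$, padded with blanks.
- In every row that is not a restart row, the symbols of an event and of its neighbours in the row determine, by the local transition rule of $M$, the symbol one time unit later.

These are invariants expressible with bounded intervals. The resulting formula is thus in SMTL, and its variability is at most $Z+1$ by Lemma 5.

If $M$ accepts $w$, decorate the model of Lemma 6 with repeated computations of $M$. If $M$ rejects $w$, suppose that there is a model. By Lemma 5, its rows eventually all have the same $Z$ columns. From then on, restart rows occur exactly every $CK2^Z$ rows, and the simulation between two of them is exact. It reaches the rejecting state, a contradiction. ∎

## 6 Discussion: Finite Words and Liveness

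Lemma 10 relies on the fact that every infinite run yields a model. If a model must also reach a goal, such as its own end, the threshold disappears. The following proof adapts the restart technique for lossy machines [May03]. As in [OW07], it reverses time to turn losses into insertions.

**Theorem 12.** *Over finite timed words in the pointwise semantics, deciding whether $\mathrm{var}(\phi)<\infty$ is $\Sigma^0_1$-complete for MTL, and no computable function of the size of $\phi$ bounds the finite values of $\mathrm{var}(\phi)$. Both lower bounds hold for formulas in SMTL syntax.*

*Proof.* Membership in $\Sigma^0_1$ is observed in [FS14, Section 7]. For hardness, take a deterministic machine $M$ with one semi-infinite tape, started on blank input. By adding a step counter, assume that it either halts or visits infinitely many cells.

Let $\iota_k$ be its initial configuration on $k$ cells. For a tape word $u$ with exactly one head, define $f(u)=\iota_{|u|+1}$ if the head is on the last cell. Otherwise, let $f(u)$ be the next configuration, or $u$ itself if there is none. Consider the sequences $u_0,\dots,u_T$ of such words satisfying
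$$u_T=\iota_1,\qquad u_i\text{ is a subword of }f(u_{i+1})\quad(0\le i<T).\tag{13}$$

If $M$ does not halt, the iterates of $f$ on $\iota_1$ include every $\iota_k$. So the lengths in (13) are unbounded, even when no letters are deleted.

If $M$ halts without reaching cell $k$, then every $u_i$ is shorter than $k$ or belongs to the exact computation from $\iota_k$. Indeed, this property holds for $\iota_1$ and is preserved both by $f$ and by deleting letters. So the lengths are bounded.

We encode (13) by a formula $\Lambda_M$. Row $i$ consists of a marker $r$ at time $i$, followed by one event per letter of $u_i$. A flag $\mathit{ext}$ holds throughout the row iff the head is on the last cell. A second track spells $f(u_i)$, omitting its final blank when $\mathit{ext}$ holds.

A further flag $\mathit{last}$ is constant along each row. A row with $\mathit{last}$ spells $\iota_1$, and its marker satisfies $\Box_{\ge1}\bot$. Every other marker satisfies $\mathsf Nr$. In a row without $\mathit{last}$, each event with first-track letter $a$ must satisfy
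$$\mathsf N(\text{second-track letter is }a)\ \vee\ \big(a\text{ is blank}\wedge\mathsf X(r\wedge \mathit{ext})\big).$$

Apart from $\Box_{\ge1}\bot$, these invariants need only bounded intervals, so $\Lambda_M$ is in SMTL syntax. Every finite model spells a sequence satisfying (13). Conversely, every such sequence without deletions is spelled by a model: place the $j$-th cell in column $1-2^{-j}$. Hence $\mathrm{var}(\Lambda_M)<\infty$ iff $M$ halts.

When $M$ halts, $\mathrm{var}(\Lambda_M)$ is at least the number of cells it visits. A computable bound would therefore decide the halting problem. ∎

The same formulas show that part 2 of Theorem 2 needs safety. Let the row with $\mathit{last}$ be followed by exactly one idle event per time unit, and require $\mathit{last}\vee\Diamond\mathit{last}$. Over infinite words, this single unbounded eventuality already excludes every computable threshold.

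## 7 Conclusions

In the pointwise semantics over infinite words, safety keeps intrinsic variability below a computable threshold. For formulas of size $n$ the best threshold is $A(2^{2^{\Theta(n)}})$, and the promise that a bound exists leaves satisfiability Ackermann-hard. To gain from bounded variability in this fragment, one needs to know that the bound is small, for instance from the physical limits of the system being specified.
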